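# Data dimension reduction and posterior sampling for incoherent Gaussian error models: a sharp Fisher information threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear Bayesian inverse problems with Gaussian noise, whose prior is a 1-Lipschitz image of a standard Gaussian. Gradient-based data reduction discards the directions in which a diagnostic matrix is small, and certifies the result by the sum of the discarded eigenvalues. We ask what happens when each eigenvalue is small but their sum is large. Call the data *incoherent* if the gradient of every fixed scalar projection of the forward model has small moments under the prior. For sufficiently incoherent data we find a sharp threshold. Suppose the Fisher information is uniformly bounded by a constant less than one. Then the largest eigenvalue controls the effect of the data on every posterior expectation, and annealed Langevin dynamics samples the posterior in total variation in polynomial time, for typical data. For every bound greater than one, and with a Gaussian prior, both conclusions can fail: incoherent data can move the posterior mean macroscopically, and sampling can require superpolynomially many model evaluations. The main tool is a Gaussian inequality for tensor fields that bounds a sum over all tensor slots by a single Dirichlet form.

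## 1 Introduction

Consider the inference of a parameter $X\in\mathbb R^d$ from data

$$Y=G(X)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_m),\tag{1}$$

where $G$ is nonlinear and $\varepsilon$ is independent of $X$. Gradient-based methods reduce this problem using the Jacobian $J=\nabla G$. On the parameter side, they compare the Fisher information $J^TJ$ with the prior precision [5, 22]. Baptista, Marzouk and Zahm [2] introduced the data-side counterpart

$$H_Y=\mathbb E\,[J(X)J(X)^T],$$

and proposed keeping only the projection of $Y$ on its $s$ leading eigenvectors. They bound the expected Kullback–Leibler (KL) error by $\overline C^2\sum_{i>s}\lambda_i(H_Y)$, where $\overline C$ is a logarithmic Sobolev constant valid for all conditionals of the joint law.

This bound is uninformative when there are very many small eigenvalues, and $\overline C$ can be infinite even for a very weak nonlinearity. Two questions remain. Does a small *largest* discarded eigenvalue mean that the discarded data are harmless? And if the full posterior is needed, can those data be put back cheaply?

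For linear models, $H_Y$ and the Fisher information have the same nonzero spectrum. For nonlinear models, $H_Y$ can be tiny while $J^TJ$ is of order one in every direction, because the range of $J(x)$ turns with $x$. This is the regime we study. We measure it by

$$\nu_K=\sup_{|v|=1}\big(\mathbb E|J(X)^Tv|^K\big)^{1/K},\qquad\text{so that}\qquad \nu_2^2=\lambda_1(H_Y).$$

Take the prior to be standard Gaussian for now, and suppose $\|J(x)\|\le L$ for all $x$. We prove three results.

1. If $L<1$ and $\nu_K\le K^{-C}$, with $C$ depending only on $L$, then every $\phi(X)$ of unit variance satisfies
$$\big\|\mathbb E[\phi\mid Y]-\mathbb E\phi\big\|_{L^2}\le C\sqrt{K\lambda_1(H_Y)}+Ce^{-cK}.$$
No dimension and no trace appears (Theorem 1).
2. Under the same assumptions, with $K$ logarithmic in $\operatorname{Trace}H_Y$ and the accuracy, annealed Langevin dynamics samples the posterior in expected total variation (Theorem 2). No convexity is assumed.
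3. For every $L>1$, there are models with $\nu_K$ polynomially small in the dimension for which the first bound fails, and on which sampling needs superpolynomially many evaluations of $G$ and $J$ (Theorem 3).

Earlier certificates for gradient-based reduction are sums over the discarded spectrum [2, 13, 22]. Efficient posterior sampling is known under global or local log-concavity [16, 21], and is intractable in general [9]. Thresholds at unit signal strength are familiar from spiked random matrices [3, 12]. Sampling is also understood for particular mean-field ensembles, including spherical spin glasses [11] and the Sherrington–Kirkpatrick model up to criticality [8]. Those results use the structure of the ensemble, and for higher-order spherical models they reach stronger signals than ours. Here $G$ is any map that satisfies two bounds on its first derivative. The parameter $\nu_K$ plays a role similar to that of the covariance parameter in the intrinsic freeness theory of Gaussian matrices [1].

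Section 2 states the first result, and Section 3 proves it. Section 4 treats sampling and Section 5 establishes the threshold. The propositions are proved in Appendix A, and Appendix B contains two routine calculations.

## 2 Discarding incoherent data

Throughout, $G$ is $C^1$ with bounded Jacobian. The prior $\pi_X$ has a smooth positive density and is the law of $\mathcal T(\xi)$, where $\xi$ is standard Gaussian and $\mathcal T$ is 1-Lipschitz. This covers every smooth prior with $-\nabla^2\log\pi_X\succeq I$ [4]. Such a prior satisfies Gaussian concentration and the Poincaré inequality with constant one. We write $\|\cdot\|$ for the operator norm of a matrix and for the $L^2$ norm of a random variable.

**Definition 1 (Subcritical model).** Let $L,\delta\in(0,1)$ satisfy $\gamma:=1-L(1+\delta)>0$, and let $K\ge2$ be an integer. The model (1) is *$(L,\delta,K)$-subcritical* if

$$\sup_x\|J(x)\|\le L\qquad\text{and}\qquad \nu_K\le L\Big(\frac{\delta}{3K}\Big)^{9/\delta}.$$

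The *maximal correlation* $\rho(X,Y)$ is the supremum of $\|\mathbb E[\phi(X)\mid Y]\|$ over centered $\phi$ of unit variance. It is the nonlinear analogue of the first canonical correlation. The posterior Langevin semigroup is $P_tf(x,y)=\mathbb Ef(Z_t,y)$, where

$$dZ_t=\nabla_x\log\pi_{X|Y}(Z_t\mid y)\,dt+\sqrt2\,d\mathsf B_t,\qquad Z_0=x.$$

**Theorem 1.** *Suppose the model is $(L,\delta,K)$-subcritical. There is a constant $C$, depending only on $\gamma$, such that*

$$\rho(X,Y)\le\frac{\sqrt{K\lambda_1(H_Y)}}{\gamma}+Ce^{-\gamma K/4}.\tag{2}$$

*Moreover, for every $\phi(X)$ of unit variance and every $t\ge0$,*

$$\big\|P_t\phi(X,Y)-\mathbb E[\phi\mid Y]\big\|\le e^{-\gamma^2t}+Ce^{-\gamma K/4}.\tag{3}$$

*Proof.* See Section 3. ∎

For data reduction, only the discarded data need to be subcritical. Let $V=[V_s,V_\perp]$ contain the eigenvectors of $H_Y$ in decreasing order, and set $Y_s=V_s^TY$ and $Y_\perp=V_\perp^TY$.

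**Corollary 1.** *Suppose the forward model $V_\perp^TG$ is $(L,\delta,K)$-subcritical and $V_s^TG$ is $\Lambda$-Lipschitz. Then, for $|\phi|\le1$,*

$$\mathbb E\big|\mathbb E[\phi\mid Y]-\mathbb E[\phi\mid Y_s]\big|\le2(2+2\Lambda)^{s/2}\Big(\frac{\sqrt{K\lambda_{s+1}(H_Y)}}{\gamma}+Ce^{-\gamma K/4}\Big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** If $J$ is $\kappa$-Lipschitz in operator norm, concentration gives $\nu_K\le\lambda_1(H_Y)^{1/2}+C\kappa\sqrt K$. For small $\kappa$, incoherence can thus be checked on the diagnostic matrix.

**Example 1 (Pairwise observations on an arbitrary graph).** Take a standard Gaussian prior and any $\Delta$-regular graph on $d$ vertices. For each edge let

$$G_{ij}(x)=\frac{L}{\sqrt{2\Delta}}\tanh x_i\tanh x_j,\qquad L<1.$$

Then $\|J\|\le L$. Arrange a unit vector $v$ in a symmetric matrix $V$. We have $|J^Tv|\le\Delta^{-1/2}|V\tanh x|$, so $\nu_K\le C\sqrt{K/\Delta}$. By Theorem 1, $\rho(X,Y)\to0$ as $\Delta\to\infty$, uniformly over graphs. Yet the I-MMSE formula [10] gives $I(X;Y)\ge\frac12(1-\rho^2)\,\mathbb E|G|^2$, which is of order $d$. No bound on the KL error could therefore certify this reduction.

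**Remark 2.** The average over the data in (3) is essential. With a Gaussian prior, $G(x)=\eta\cos x$ is subcritical for small $\eta>0$. As $y\to-\infty$, the posterior concentrates on separated wells, and its spectral gap tends to zero.

## 3 Hermite analysis and proof of Theorem 1

We expand functions of $(X,Y)$ in Hermite polynomials of the noise, as in the low-degree analysis of [20]. At degree $k$, the posterior gradient differs from the prior gradient by an operator whose obvious bound is $L\sqrt k$. This is useless once $k\ge L^{-2}$. The following inequality removes the factor $\sqrt k$. For a matrix $M$, let $M_l$ denote its action on the $l$th slot of a tensor.

**Proposition 1.** *Let $K\ge2$ and $0<\delta<1$. Let $M:\mathbb R^d\to\mathbb R^{m\times m}$ be measurable, with $0\preceq M\preceq I$ and*

$$p:=\sup_{|v|=1}\big(\mathbb E|M(X)v|^K\big)^{1/K}\le\Big(\frac{\delta}{3K}\Big)^{9/\delta}.$$

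*Then, for every $k\le K$ and every $U\in H^1(\pi_X;(\mathbb R^m)^{\otimes k})$,*

$$\sum_{l=1}^k\mathbb E\langle U,M_lU\rangle\le(1+\delta)\,\mathbb E|\nabla U|^2+\delta\,\mathbb E|U|^2.\tag{4}$$

*Proof.* See Appendix A. ∎

For a single slot, (4) is essentially the Poincaré inequality: following a turning subspace costs one unit of Dirichlet energy. The proposition says that different slots cannot share that cost.

Let $\mathcal H=L^2(\pi_{X,Y})$, and let $D$ be the weak gradient in $x$ at fixed $y$, on its maximal domain. Then $P_t=e^{-t\mathcal L}$ with $\mathcal L=D^*D$. Write

$$f(x,y)=\sum_\alpha f_\alpha(x)\,h_\alpha(y-G(x)),$$

where the $h_\alpha$ are orthonormal Hermite polynomials. Let $f_k$ be the part with $|\alpha|=k$, and let $\mathcal H_K$ be the space of functions of degree at most $K$. It contains the space $\mathcal P_K$ of polynomials of degree at most $K$ in $y$ alone.

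In the coordinates $(x,\varepsilon)$, set $B=\nabla_x$ and $A=J(x)^T\nabla_\varepsilon$. The operator $B$ preserves degree. The operator $A$ lowers it by one, and $\|Af_k\|\le L\sqrt k\|f_k\|$. For $f\in\operatorname{dom}D$, differentiating the integral that defines $f_\alpha$ gives

$$\nabla f_\alpha=(Df)_\alpha+\sum_i\sqrt{\alpha_i+1}\,f_{\alpha+e_i}\nabla G_i .$$

Hence each $f_k$ lies in $\operatorname{dom}D$, and

$$(Df)_k=Bf_k-Af_{k+1}.\tag{5}$$

The next proposition is a posterior Poincaré inequality for functions of low degree in the data.

**Proposition 2.** *Suppose the model is $(L,\delta,K)$-subcritical. Then every $f\in\mathcal H_K\cap\operatorname{dom}D$ satisfies*

$$\|Af\|\le(1-\gamma)\max\{\|Bf\|,\|f\|\},\tag{6}$$

$$\min_{g\in\mathcal P_K}\|f-g\|\le\gamma^{-1}\|Df\|.\tag{7}$$

*Proof.* See Appendix A. ∎

The dynamics does not preserve $\mathcal H_K$, but it relaxes before much mass can leave. Define the weight $wf=\sum_ke^{\gamma k/2}f_k$.

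**Proposition 3.** *Suppose the model is $(L,\delta,K)$-subcritical, and let $g$ be the orthogonal projection of $f\in\mathcal H$ on $\mathcal P_K$. Then, with $C$ depending only on $\gamma$,*

$$\|P_tf-g\|\le\eta_t\,\|wf\|,\qquad \eta_t:=e^{-\gamma^2t}+Ce^{-\gamma K/4}.$$

*Proof.* See Appendix A. ∎

**Proof of Theorem 1.** Since $\mathbb E[P_tf\mid Y]=\mathbb E[f\mid Y]$, Proposition 3 and orthogonality give

$$\|P_tf-\mathbb E[f\mid Y]\|^2+\|\mathbb E[f\mid Y]-g\|^2\le\eta_t^2\|wf\|^2.\tag{8}$$

For $f=\phi(x)$, centered with unit variance, we have $wf=f$. This proves (3). Letting $t\to\infty$ also gives $\|\mathbb E[\phi\mid Y]\|\le\|g\|+Ce^{-\gamma K/4}$.

To bound $\|g\|$, let $\bar g=\mathbb E[g\mid\varepsilon]$. The prior Poincaré inequality gives $\|g-\bar g\|\le\|Bg\|$. Since $X$ and $\varepsilon$ are independent,

$$\|A\bar g\|^2=\mathbb E[\nabla\bar g^{\,T}H_Y\nabla\bar g]\le K\lambda_1(H_Y)\|g\|^2 .$$

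As $Dg=0$, we have $Bg=Ag$. Applying (6) to $g-\bar g$ yields

$$\|Bg\|\le\|A\bar g\|+\|A(g-\bar g)\|\le\sqrt{K\lambda_1(H_Y)}\,\|g\|+(1-\gamma)\|Bg\|.$$

Finally, $\|g\|^2=\langle\phi,g\rangle=\langle\phi,g-\bar g\rangle\le\|Bg\|$. Thus $\|g\|\le\gamma^{-1}\sqrt{K\lambda_1(H_Y)}$, which proves (2). ∎

## 4 Algorithms

Example 1 shows that subcritical data can carry a great deal of information even though they barely move any fixed expectation. To sample the posterior, we introduce the data gradually. The scheme is the noise annealing analyzed for linear models in [21].

**Algorithm 1 (Annealed Langevin dynamics).** Given $Y$, a number of stages $n$ and a time $T$:

1. Draw independent $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,I_m)$, with average $\bar\zeta$. Set $W_j=Y/\sqrt n+\zeta_j-\bar\zeta$.
2. Draw an initial state from the prior.
3. For $j=1,\dots,n$, run for time $T$ the Langevin diffusion with target
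$$\pi_j(x)\propto\pi_X(x)\prod_{i\le j}\exp\big(-\tfrac12|W_i-G(x)/\sqrt n|^2\big).$$

Let $\widehat\pi_Y$ be the law of the final state given $Y$.

**Theorem 2.** *Suppose the model is $(L,\delta,K)$-subcritical and $n\ge4\operatorname{Trace}H_Y$. Then, with $C$ depending only on $\gamma$,*

$$\mathbb E\|\widehat\pi_Y-\pi_{X|Y}\|_{\rm TV}\le Cn\big(e^{-\gamma^2T}+e^{-\gamma K/4}+e^{-n/8}\big).$$

*Proof.* Given $X$, the $W_j$ are independent, with $W_j=G(X)/\sqrt n+\varepsilon_j$ and $\varepsilon_j$ standard Gaussian. Thus $\pi_j$ is the posterior given $W_1,\dots,W_j$, and $\pi_n=\pi_{X|Y}$.

The forward model at stage $j$ consists of $j$ copies of $G/\sqrt n$. Its transposed Jacobian maps a unit vector $(v_1,\dots,v_j)$ to $J^T\sum_iv_i/\sqrt n$, and $|\sum_iv_i|\le\sqrt n$. So this model is also $(L,\delta,K)$-subcritical. Markov kernels contract total variation. It therefore suffices to bound $\mathbb E\|\pi_{j-1}P_T-\pi_j\|_{\rm TV}$ for each $j$, where $P_T$ is the semigroup of stage $j$.

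Let $z=(G(x)-\mathbb EG)/\sqrt n$ and $E=\{x:|z|\le1\}$. The Poincaré inequality gives $\mathbb E|G-\mathbb EG|^2\le\operatorname{Trace}H_Y\le n/4$. By concentration, $\pi_X(E^c)\le e^{-n/8}$.

Let a bar denote integration against $\pi_j$. Then $d\pi_{j-1}/d\pi_j=f/\bar f$, where

$$f=\exp\big(-z\cdot\varepsilon_j-|z|^2/2\big),\qquad\varepsilon_j=W_j-G(x)/\sqrt n .$$

At fixed $x$, the degree-$k$ part of $f$ has squared norm $|z|^{2k}/k!$, and $f^{-2}$ has mean $e^{3|z|^2}$. Writing $f_E=f1_E$, we obtain $\|wf_E\|^2\le e^e$ and $\|f^{-1}1_E\|^2\le e^3$.

By reversibility, $\pi_{j-1}P_T$ has density $P_Tf/\bar f$ with respect to $\pi_j$. Hence

$$2\|\pi_{j-1}P_T-\pi_j\|_{\rm TV}\le\frac1{\bar f}\int|P_Tf_E-\bar f_E|\,d\pi_j+2\pi_{j-1}(E^c).\tag{9}$$

The event $\pi_j(E)<1/2$ has probability at most $2\pi_X(E^c)$, and on it we bound the total variation by one. Off this event, Cauchy–Schwarz gives $1/\bar f\le4\int_Ef^{-1}d\pi_j$. By (8), the first term of (9) then contributes at most $4\|f^{-1}1_E\|\,\eta_T\|wf_E\|\le C\eta_T$ in expectation. The second term has mean $2\pi_X(E^c)$. Summing over $j$ completes the proof. ∎

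**Remark 3 (Reinstating discarded data).** Suppose only $Y_\perp$ is subcritical, and Algorithm 1 applied to $Y_\perp$ has error $\epsilon$. Reweight its output law by the low-dimensional likelihood $\pi_{Y_s|X}$. The result is within $2\epsilon$ of $\pi_{X|Y}$ in expected total variation. Indeed, it is the conditional law of $X$ under a joint law that is within $\epsilon$ of $\pi_{X,Y}$.

## 5 Sharpness of the threshold

Let $\mathcal G_N(L)$ be the class of models with standard Gaussian prior such that $d,m\le N$, $|G|\le N$, $J$ is $N$-Lipschitz, and

$$\sup_x\|J(x)\|\le L,\qquad\nu_K\le e^{-\sqrt{\log N}}\quad\text{for }K=\lceil\log^2N\rceil .$$

A *sampler* is a randomized algorithm that receives $Y$, evaluates $(G,J)$ at adaptively chosen points, and returns a point. All other computation is free. Its *error* is the expected total variation distance between its output law and the posterior.

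**Theorem 3.**

*(i) Fix $L<1$. Then $\rho(X,Y)\to0$ uniformly over $\mathcal G_N(L)$ as $N\to\infty$. For large $N$, the Euler discretization of Algorithm 1 has error at most $1/N$ on every model of the class, using $N^{O(1)}$ steps.*

*(ii) Fix $L>1$. There is $c>0$ such that the following holds for all large $N$. Some model in $\mathcal G_N(L)$ has $\rho(X,Y)\ge c$. Every sampler that uses at most $N^{c\log N}$ evaluations has error at least $c$ on some model in $\mathcal G_N(L)$.*

*Proof of (i).* Take $\delta=(1-L)/2$. For large $N$, every model of the class is $(L,\delta,K)$-subcritical. Since $\lambda_1(H_Y)\le\nu_K^2$, the first claim follows from (2). With $n=4N$ and $T=3\gamma^{-2}\log N$, Theorem 2 gives error $O(N^{-2})$. The discretization error is bounded in Appendix B. ∎

For (ii), we use many supercritical blocks, each of which reveals a direction up to sign. A second, very weak observation determines all the signs, but evaluations of the model do not help to find them.

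*Proof of (ii).* Fix $1<\lambda<L^2$ and set $a=\sqrt{1-1/\lambda}$. Let $n=\lfloor(N/2)^{1/3}\rfloor$ and $d=n^2$, and split $x$ into blocks $x_1,\dots,x_n\in\mathbb R^n$. Let $p$ be the largest odd integer with $(a/2)^p\ge n^{-1/8}$, so that $p\asymp\log n$. Write $\hat x=x/|x|$. Constants may depend on $\lambda$.

**Step 1: the model.** Choose a smooth function $h$ with $0\le h(r)\le r$ and $|h'|\le\sqrt2$ that vanishes near $0$, equals $r$ on $[1/2,2]$, and is constant on $[3,\infty)$. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. Set $\psi(x)=\chi(|x|/n)\hat x$. Let $S$ be an $n^3\times d^p$ matrix with independent $\mathcal N(0,n^{-3})$ entries. Define $G=(G^{(1)},G^{(2)})$ by

$$G^{(1)}_b(x)=\sqrt{\lambda n/2}\;h\big(|x_b|/\sqrt n\big)\,\hat x_b\hat x_b^T\quad(b\le n),\qquad G^{(2)}(x)=n^{3/4}S\,\psi(x)^{\otimes p}.$$

Denote the corresponding data by $Y^{(1)}$ and $Y^{(2)}$. Here $m=2n^3\le N$.

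The radial and tangential derivatives of $G^{(1)}_b$ have orthogonal ranges and norms at most $\sqrt\lambda$. Hence $\|J^{(1)}\|\le\sqrt\lambda$. By scaling, $J^{(1)}$ is $Cn^{-1/2}$-Lipschitz. For a matrix $V$, we have $|\nabla\langle V,G_b^{(1)}\rangle|\le C|(V+V^T)\hat x_b|$, whose mean square is at most $C\|V\|_F^2/n$. By Remark 1, $G^{(1)}$ has $\nu_K\le C\sqrt{K/n}$.

Unit vectors satisfy $|\bigotimes_iu_i-\bigotimes_iu_i'|^2\le\sum_i|u_i-u_i'|^2$. The Sudakov–Fernique inequality therefore gives

$$\mathbb E\sup_{|u_i|=1}|S(u_1\otimes\dots\otimes u_p)|\le1+p\sqrt{d/n^3}.$$

By concentration, the supremum is at most $2$ with probability $1-o(1)$. We also have $\|\nabla\psi\|\le C/n$ and $\|\nabla^2\psi\|\le C/n^2$. On that event, $|G^{(2)}|\le2n^{3/4}$, $\|J^{(2)}\|\le Cpn^{-1/4}$, and $J^{(2)}$ is 1-Lipschitz. Thus $G\in\mathcal G_N(L)$ with probability $1-o(1)$.

**Step 2: the posterior mean is large.** Symmetrize $Y_b^{(1)}$ as $(Y_b^{(1)}+Y_b^{(1)T})/\sqrt{2n}$. This is a GOE matrix with off-diagonal variance $1/n$, plus the spike $(\sqrt\lambda+o_{\mathbb P}(1))\hat X_b\hat X_b^T$. For a spike of strength $\theta>1$, the squared overlap of the top eigenvector with the spike tends to $1-\theta^{-2}$ [3]. So the top eigenvector $u_b$ satisfies $|\langle u_b,\hat X_b\rangle|\to a$ in probability.

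For $\sigma\in\{\pm1\}^n$, put $x^\sigma=(\sqrt n\,\sigma_bu_b)_b$ and $r_\sigma=\langle\psi(x^\sigma),\psi(X)\rangle$. Averaging over the blocks gives $\max_\sigma r_\sigma\to a$ in probability.

The matrix $S$ and the noise in $Y^{(2)}$ are independent of $(X,Y^{(1)})$. Bernstein's inequality, the Gaussian tail bound and a union bound over the $2^n$ signs give, with probability $1-o(1)$,

$$\max_\sigma\big|n^{-3/2}\langle Y^{(2)},G^{(2)}(x^\sigma)\rangle-r_\sigma^p\big|\le Cn^{-1/4}.$$

Let $\sigma^*$ maximize $\langle Y^{(2)},G^{(2)}(x^\sigma)\rangle$. By the choice of $p$, we have $r_{\sigma^*}\ge a/2$ with probability $1-o(1)$. Since $\psi(x^{\sigma^*})$ is a unit vector determined by $(S,Y)$, it follows for large $n$ that

$$\mathbb E\big|\mathbb E[\psi(X)\mid S,Y]\big|^2\ge a^2/9.\tag{10}$$

The coordinates of $\psi(X)$ are centered and have total variance at most one. Hence $\rho(X,Y)^2\ge a^2/10$ for some $S$ with $G\in\mathcal G_N(L)$.

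**Step 3: the signs are hidden.** Let $\omega=\psi(X)^{\otimes p}$, and let $X'$ be a conditionally independent copy of $X$ given $Y^{(1)}$. The conditional law of $X'$ is invariant under sign changes of the blocks. Khintchine's inequality and the bound $|\psi(x)_b|\le4|x_b|/n$ give

$$\mathbb E\big\|\mathbb E[\omega\omega^T\mid Y^{(1)}]\big\|_F^2=\mathbb E\langle\psi(X),\psi(X')\rangle^{2p}\le(2p)^p\,\mathbb E\max_b|\psi(X)_b|^{2p}\le n\Big(\frac{Cp}n\Big)^p\le n^{-2p/3}.\tag{11}$$

One evaluation of $(G^{(2)},J^{(2)})$ is determined by $d+1$ products $Sv$. We may therefore give the sampler $G^{(1)}$ and allow it $q=\lfloor n^{p/12}\rfloor$ adaptive products $Sv_1,\dots,Sv_q$, as in the query model of [19]. For small $c$, this covers $N^{c\log N}$ evaluations. We may take the $v_t$ orthonormal. Let $\omega_\parallel$ be the projection of $\omega$ on their span.

Consider a reference law $\mathbb P_0$ under which $Y^{(2)}\sim\mathcal N(0,(1+n^{-3/2})I)$ is independent of everything else. Under $\mathbb P_0$, the answers $Sv_t$ are independent $\mathcal N(0,n^{-3}I)$ vectors. The whole run is also conditionally independent of $X$ given $Y^{(1)}$. By (11) and Cauchy–Schwarz,

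$$\mathbb E_0|\omega_\parallel|^2\le qn^{-p/3},\qquad\mathbb E_0|S\omega_\parallel|\le\Big(\mathbb E_0|\omega_\parallel|^2\;\mathbb E_0\sum_t|Sv_t|^2\Big)^{1/2}\le n^{-p/12}.\tag{12}$$

Condition under $\mathbb P_0$ on $X$, $Y$, the sampler's randomness and the answers. Then $S\omega_\parallel$ is known, and $S(\omega-\omega_\parallel)$ is Gaussian with covariance $n^{-3}|\omega-\omega_\parallel|^2I$. So the likelihood ratio of these variables, under the true law relative to $\mathbb P_0$, is

$$\frac{\mathcal N\big(Y^{(2)};\,n^{3/4}S\omega_\parallel,\ (1+n^{-3/2}|\omega-\omega_\parallel|^2)I\big)}{\mathcal N\big(Y^{(2)};\,0,\ (1+n^{-3/2})I\big)}.$$

We have $|\omega|=1$ with probability $1-o(1)$, and the bounds in (12) decay faster than any power of $n$. The ratio therefore tends to one in $\mathbb P_0$-probability. It follows that the two laws are $o(1)$ apart in total variation.

**Step 4: conclusion.** Let $\widetilde X$ be the output. By sign symmetry, $\mathbb E[\psi(X)\mid Y^{(1)}]=0$, so $\langle\psi(\widetilde X),\psi(X)\rangle$ has mean zero under $\mathbb P_0$. By Step 3, its true mean is $o(1)$. For an exact posterior sample, the mean would be at least $a^2/9$, by (10). This statistic lies in $[-1,1]$, so the error averaged over $S$ is at least $a^2/18-o(1)$. Removing the $o(1)$ proportion of $S$ with $G\notin\mathcal G_N(L)$ completes the proof. ∎

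## 6 Discussion

For incoherent data, a small spectrum of $H_Y$ must be read together with the Fisher information of the discarded data. Below one, the largest eigenvalue controls their effect on posterior expectations, and they can be reinstated efficiently. Above one, arbitrarily small eigenvalues guarantee neither.

The results have limits. They hold on average over data generated by the model. The incoherence we require becomes stronger as $L\to1$, and the case $L=1$ is not covered. The constant in Corollary 1 is exponential in the number of retained directions. Two further questions remain open.

**Coherent data.** Since $\|\mathbb EJ\|^2\le\lambda_1(H_Y)$, a subcritical model has a small linear part, and any substantial linear part must be placed in $Y_s$. We do not know whether, for a Gaussian prior, a small constant bound on $\|J\|$ alone suffices for polynomial-time sampling.

**Other noise models.** Proposition 1 involves only the prior. Extending Theorem 1 beyond Gaussian noise would require an analogue of the triangular identity (5).

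## Appendix A: Proofs of the propositions

**Proof of Proposition 1.** By density, we may take $U$ bounded and Lipschitz. Replacing $M$ and $U$ by $M\circ\mathcal T$ and $U\circ\mathcal T$ can only decrease the gradient term. So we may assume that $X$ is standard Gaussian. Let $\Omega=-\Delta+x\cdot\nabla$ and $Q_\tau=e^{-\tau\Omega}M$.

*Step 1: smoothing.* Mehler's formula gives

$$\partial_iQ_\tau(x)=(e^{2\tau}-1)^{-1/2}\,\mathbb E\big[\xi_i\,M(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\xi)\big].$$

By Bessel's inequality and $M^2\preceq M$,

$$\sum_i(\partial_iQ_\tau)^2\preceq\frac{Q_\tau}{2\tau}\preceq\frac I{2\tau}.\tag{13}$$

Integration by parts then gives

$$\Big|\frac d{d\tau}\mathbb E\langle U,(Q_\tau)_lU\rangle\Big|=2\Big|\sum_i\mathbb E\langle\partial_iU,(\partial_iQ_\tau)_lU\rangle\Big|\le\frac{\|\nabla U\|^2+\|U\|^2}{\sqrt{2\tau}}.$$

Fix $\tau$ by $\sqrt{2\tau}=\delta/(2K)$, and write $Q=Q_\tau$. Integrating and summing over $l$ yields

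$$\sum_l\mathbb E\langle U,M_lU\rangle\le\sum_l\mathbb E\langle U,Q_lU\rangle+\frac\delta2\big(\|\nabla U\|^2+\|U\|^2\big).\tag{14}$$

*Step 2: tensor moments.* We use the classical link between Kronecker powers and random matrix products [18]. By Jensen's inequality, $\mathbb E|Qv|^r\le p^r|v|^r$ for integers $1\le r\le K$. Let $\Pi$ be a product of $n$ independent copies of $Q(X)$. Conditioning on one factor at a time gives $\mathbb E|\Pi e_i|^r\le p^{rn}$. Since $\|\Pi\|\le\sum_i|\Pi e_i|$ and $\mathbb EQ^{\otimes r}$ is symmetric,

$$\|\mathbb EQ^{\otimes r}\|^n=\|\mathbb E\,\Pi^{\otimes r}\|\le\mathbb E\|\Pi\|^r\le m^rp^{rn}.$$

Letting $n\to\infty$ gives $\|\mathbb EQ^{\otimes r}\|\le p^r$. Now set

$$\beta=(32K^4/\delta^2)^{2/\delta},\qquad\Phi(x)=(I+\beta Q(x))^{\otimes k}.$$

The assumption on $p$ implies $K\beta p\le1$. Expanding the tensor product gives $\|\mathbb E\Phi\|\le(1+\beta p)^k\le e$.

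*Step 3: induction on the Hermite degree in $x$.* Write $\|U\|_\Phi^2=\mathbb E\langle U,\Phi U\rangle$. We have

$$\partial_i\Phi=\Phi^{1/2}\sum_l(R_i)_l\,\Phi^{1/2},\qquad R_i=\beta(I+\beta Q)^{-1/2}\,\partial_iQ\,(I+\beta Q)^{-1/2}.$$

The first inequality in (13) gives

$$\sum_iR_i^2\preceq\frac{\beta^2}{2\tau}\,Q(I+\beta Q)^{-1}\preceq\frac\beta{2\tau}I.$$

Set $\kappa=K\sqrt{\beta/(2\tau)}=2K^2\sqrt\beta/\delta$. If $\Omega U=jU$ with $j\ge1$, integration by parts gives

$$j\|U\|_\Phi^2=\sum_i\mathbb E\langle\partial_iU,\Phi\,\partial_iU+\partial_i\Phi\,U\rangle\le\|\nabla U\|_\Phi^2+\kappa\|\nabla U\|_\Phi\|U\|_\Phi .$$

Since $\kappa\ge1$, this implies $\sqrt j\,\|U\|_\Phi\le2\kappa\|\nabla U\|_\Phi$. Each $\partial_iU$ has Hermite degree $j-1$, and $\|\nabla U\|^2=j\|U\|^2$. Starting from Step 2, induction gives $\|U\|_\Phi^2\le e(4\kappa^2)^j\|U\|^2$.

For a general $U$ with Hermite components $U^{(j)}$, Cauchy–Schwarz gives $\|U\|_\Phi^2\le2\sum_j2^j\|U^{(j)}\|_\Phi^2$. Thus, as quadratic forms,

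$$I\preceq\Phi\preceq2e\,(8\kappa^2)^{\Omega}.\tag{15}$$

*Step 4: logarithms.* Inversion reverses the order of positive forms, and $\log z=\int_0^\infty\big((1+t)^{-1}-(z+t)^{-1}\big)\,dt$. We may therefore take logarithms in (15). By concavity, $\log(I+\beta Q)\succeq Q\log\beta$. Hence

$$\sum_lQ_l\preceq\frac{\log\Phi}{\log\beta}\preceq\frac{\log(8\kappa^2)}{\log\beta}\,\Omega+\frac{\log(2e)}{\log\beta}\preceq\Big(1+\frac\delta2\Big)\Omega+\frac\delta2 ,$$

where we used $8\kappa^2=\beta^{1+\delta/2}$ and $\beta^{\delta/2}\ge2e$. Together with (14), this proves (4). ∎

**Proof of Proposition 2.** Identify $f_k$ isometrically with a field $U$ of symmetric $k$-tensors. Then

$$\|Bf_k\|^2=\mathbb E|\nabla U|^2,\qquad\|Af_k\|^2=\sum_{l=1}^k\mathbb E\langle U,(JJ^T)_lU\rangle .$$

The field $M=JJ^T/L^2$ satisfies $|Mv|\le|J^Tv|/L$, so Proposition 1 applies. Summing over $k$ gives

$$\|Af\|^2\le L^2\big((1+\delta)\|Bf\|^2+\delta\|f\|^2\big).$$

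This implies (6), because $1+2\delta\le(1+\delta)^2$.

For (7), consider the map $g\mapsto\mathbb E\,g(G(X)+\cdot)$ on polynomials of degree at most $K$. It preserves leading terms, so it is a bijection. Its inverse defines the Appell polynomials of $G(X)$, which were also combined with the Poincaré inequality in [14]. We can thus choose $g\in\mathcal P_K$ so that $r=f-g$ satisfies $\mathbb E[r\mid\varepsilon]=0$. The prior Poincaré inequality gives $\|r\|\le\|Br\|$. By (5) and (6),

$$\|Df\|=\|Dr\|\ge\|Br\|-\|Ar\|\ge\gamma\|Br\|\ge\gamma\|r\|.\qquad∎$$

**Proof of Proposition 3.** Let $\mathcal L_K$ be the self-adjoint operator on $\mathcal H_K$ associated with the restriction of the form $\|Du\|^2$. Let $u_t=e^{-t\mathcal L_K}f_{\le K}$. By (7),

$$\|u_t-g\|\le e^{-\gamma^2t}\|f\|.\tag{16}$$

We compare $u_t$ with $P_tf$ by Davies' method of exponential weights [7]. For $\varphi\in\operatorname{dom}D$, identity (5) gives

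$$\langle D\varphi,Du_t\rangle=\langle\varphi,\mathcal L_Ku_t\rangle-\langle A\varphi_{K+1},(Du_t)_K\rangle .$$

So for $t>0$ we have $u_t\in\operatorname{dom}\mathcal L$ and $\|(\mathcal L-\mathcal L_K)u_t\|\le\sqrt{K+1}\,\|(Du_t)_K\|$. Set $h_t=wu_t$. As $u_t$ has no component of degree $K+1$, we have $(Du_t)_K=e^{-\gamma K/2}(Dh_t)_K$. Duhamel's formula then gives

$$\|P_tf_{\le K}-u_t\|\le\sqrt{K+1}\;e^{-\gamma K/2}\int_0^t\|Dh_r\|\,dr.\tag{17}$$

Since $w$ commutes with $B$ and $wAw^{-1}=e^{-\gamma/2}A$,

$$\frac12\frac d{dt}\|h\|^2=-\big\langle(B-e^{-\gamma/2}A)h,(B-e^{\gamma/2}A)h\big\rangle=-\|Dh\|^2+2\big(\cosh\tfrac\gamma2-1\big)\langle Bh,Ah\rangle .$$

By (6), both $\|Bh\|$ and $\|Ah\|$ are at most $\max\{\|Dh\|/\gamma,\|h\|\}$. Also $2(\cosh\frac\gamma2-1)\le\gamma^2/2$. Therefore

$$\frac d{dt}\|h\|^2\le-\|Dh\|^2+\gamma^2\|h\|^2,\qquad\text{and so}\qquad\int_0^t\|Dh_r\|^2\,dr\le e^{\gamma^2t}\|wf\|^2 .$$

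For $t\le t_*:=K/(4\gamma)$, the right side of (17) is thus at most

$$\sqrt{(K+1)t_*}\;e^{-3\gamma K/8}\|wf\|\le Ce^{-\gamma K/4}\|wf\|.$$

Combining this with (16) and $\|f-f_{\le K}\|\le e^{-\gamma K/2}\|wf\|$ proves the claim for $t\le t_*$. For $t>t_*$, note that $P_tg=g$, so $\|P_tf-g\|$ is nonincreasing in $t$, and that $e^{-\gamma^2t_*}=e^{-\gamma K/4}$. ∎

## Appendix B: Additional calculations

**Proof of Corollary 1.** Let $\ell=\pi_{Y_s|X}$ and $\phi_y(x)=(\phi(x)-\mathbb E[\phi\mid Y_s=y])\,\ell(y\mid x)$, which is centered under the prior. Since $Y_s$ and $Y_\perp$ are independent given $X$, Bayes' rule gives

$$\mathbb E\big|\mathbb E[\phi\mid Y]-\mathbb E[\phi\mid Y_s]\big|=\int\mathbb E\big|\mathbb E[\phi_y\mid Y_\perp]\big|\,dy\le2\rho(X,Y_\perp)\int\big(\mathbb E\,\ell(y\mid X)^2\big)^{1/2}dy .$$

Here $\mathbb E\,\ell(y\mid X)^2=(4\pi)^{-s/2}u(y)$, where $u$ is the density of $Z=V_s^TG(X)+\xi/\sqrt2$ for an independent standard Gaussian $\xi$. Let $v$ be the density of $\mathcal N(\mathbb EZ,\sigma^2I_s)$, with $\sigma^2=2(1+\Lambda)^2$. The vector $Z$ is sub-Gaussian with variance proxy $\sigma^2/2$. Therefore

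$$\Big(\int\sqrt u\Big)^2\le\int\frac uv=(2\pi\sigma^2)^{s/2}\,\mathbb Ee^{|Z-\mathbb EZ|^2/(2\sigma^2)}\le(4\pi\sigma^2)^{s/2}.$$

The last integral in the first display is thus at most $\sigma^{s/2}\le(2+2\Lambda)^{s/2}$. It remains to apply (2) to $V_\perp^TG$, whose diagnostic matrix has largest eigenvalue $\lambda_{s+1}(H_Y)$. ∎

**Discretization in Theorem 3(i).** We use the standard Girsanov argument [6, 15]. Condition on the $W_j$, and set $R=N+\max_j|\sum_{i\le j}W_i|/\sqrt n$. Each fixed moment of $R$ is polynomial in $N$. At stage $j$ the drift is $-x+b_j(x)$, where

$$b_j=J^T\sum_{i\le j}\Big(\frac{W_i}{\sqrt n}-\frac Gn\Big).$$

We have $|b_j|\le R$, and the drift is $3NR$-Lipschitz. Comparison with a stationary Ornstein–Uhlenbeck process gives $\|Z_t\|\le\sqrt d+R$. The mean squared displacement over a step of length $\Delta t\le1$ is therefore at most $CR^2\Delta t$. By Girsanov's theorem, the KL divergence between the diffusion and its Euler scheme is at most $CnTN^2R^4\Delta t$. By Pinsker's inequality [17], a step size $\Delta t=N^{-C'}$ with $C'$ large makes the expected total variation error at most $1/(2N)$. ∎
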